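# How much mixed selectivity does a task require when its mental states can be freely represented?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attractor networks use neurons with mixed selectivity to make context-dependent transitions between mental states. We ask how many such neurons are needed when the patterns representing the states can be adapted to the task. We study binary neurons that complete each transition in one update.

For any task with $k$ events, $2k$ designed neurons suffice, whatever the number $m$ of states. In the worst case this is optimal up to a factor $2+o(1)$. A number of randomly connected neurons independent of $m$ also suffices, for Gaussian weights, zero threshold and uncorrelated events. With a single event, one random neuron supports the entire task with probability at least 1/3. In general, the worst-case number of random neurons lies between $(k!)^{1/2-o(1)}$ and $(k!)^{2+o(1)}$. Random wiring is therefore superexponentially more expensive than design on some very large tasks.

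The dependence on $m$ returns if every two attractors must differ in a fraction $\rho\le1/4$ of their neurons. For fixed $k\ge2$, the worst-case number of designed neurons is then $\Theta(1+\log m/\log(1/\rho))$. All these counts exclude the recurrent neurons that hold the state.

## INTRODUCTION

Many prefrontal neurons respond to conjunctions of an event and the context in which it occurs (Rigotti et al., 2013). Rigotti et al. (2010) gave a computational reason for this. If mental states are attractors, an event that switches a neuron on in one state and off in another poses an exclusive-OR problem. Neurons with mixed selectivity solve it.

The same authors showed that a randomly connected neuron (RCN) solves one such problem with probability 1/3. In simulations with random patterns, the number of RCNs needed for a whole task grew linearly with the number of states and transitions. They concluded that random wiring costs little more than careful design, and they remarked that correlations between patterns might ease the problem.

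Those counts combine the demands of the task with the demands of its representation. Here we separate the two: we fix the mental states and the transitions, and optimize over the patterns.

The linear growth then disappears for every task. Mixed selectivity neurons do not have to tell the network where to go. They only have to signal which events lead higher than others in an ordering of the states. The optimization also reveals a large gap between random and designed wiring, in the dependence on the number of events. Finally, for a fixed number of events, it shows how the number of designed neurons grows as the attractors are moved apart.

## RESULTS

### Tasks, representations and networks

A *scheme* consists of $m\ge2$ mental states, $k\ge1$ events and a transition function $\delta$. Event $e$ takes state $\mu$ to $\delta(\mu,e)$. The index $e=0$ denotes the absence of an event, so $\delta(\mu,0)=\mu$. We call $\delta(\mu,0),\dots,\delta(\mu,k)$ the *successors* of $\mu$.

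A *representation* assigns distinct patterns $\xi^\mu\in\{\pm1\}^N$ of $N$ recurrent neurons to the states. The distance between two patterns is the fraction of neurons on which they differ. Their overlap is $\xi^\mu\cdot\xi^\nu/N$.

The network also contains $M$ *mixed neurons*. For a recurrent pattern $x$ and an event $e$, their responses and the currents to the recurrent neurons are

$$\eta_j(x,e)=\operatorname{sgn}(K_j\cdot x+z_{j,e}),\qquad I_i(x,e)=J_i\cdot x+H_{i,e}+\sum_{j=1}^M W_{ij}\,\eta_j(x,e).\tag{1}$$

We set $\operatorname{sgn}0=-1$. The terms $z$ and $H$ contain the external inputs and the thresholds. The network *implements* the scheme if

$$\operatorname{sgn}I_i(\xi^\mu,e)=\xi_i^{\delta(\mu,e)}\quad\text{for all } i,\mu \text{ and } e=0,\dots,k.\tag{2}$$

These are the fixed-point and one-step transition conditions of Rigotti et al. (2010).

For a *designed* mixed neuron, $K_j$ and $z_{j,e}$ are arbitrary. For an *RCN*, $K_j=g_j/\sqrt N$, and the entries of $g_j$ and the $z_{j,e}$ are independent standard Gaussians. This corresponds to zero threshold and orthogonal event patterns.

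The representation may depend on the scheme, but it is fixed **before** the RCNs are drawn. The plastic weights $J,H,W$ are chosen afterwards. Throughout, $C$ and $c$ denote positive absolute constants, and logarithms are natural.

### Two designed neurons per event are always enough

Arrange the states in a line, and let neuron $t$ be active in the states at or above position $t$. To update itself, this neuron must know whether the present event is among those that lead to position $t$ or higher.

The number of such events depends only on the state, so the recurrent synapses can supply it. The only missing quantity is the rank of the present event, when the events are sorted by their destinations. This rank is the same for all recurrent neurons.

**Theorem 1.** *Every scheme can be implemented with $N=m$ recurrent neurons and $2k$ designed mixed neurons. Some scheme with $k$ events requires at least*

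$$\frac{\log k!}{\log(k+1)}=(1-o(1))\,k$$

*mixed neurons in every representation.*

### A bounded number of RCNs can serve any number of states

An RCN cannot be tuned to the small differences between neighboring patterns. We therefore place states that rank the events in the same way close together. With one event, two clusters are enough.

**Theorem 2.** *Every scheme with $k=1$ has a representation with $N\le Cm$ for which a single RCN permits an implementation with probability at least $1/3$.*

On average, at most three RCNs must therefore be drawn. This covers the single-event benchmark of Rigotti et al. (2010, Figure A7), for which random patterns gave linear growth.

With several events the requirement is circular. The position of a state should reflect the order of its successors, whose positions depend on their own successors. We show that this circularity can always be resolved with at most

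$$L=(k^2+k+1)\,(k+1)!$$

clusters.

The resulting networks can also correct random perturbations. We say that a construction *tolerates rate $r_B$ with confidence $1-\varepsilon$* if the following holds for each $r\in[0,r_B]$. Select each recurrent neuron independently with probability $r$, and flip the selected neurons in the starting patterns on the left of (2). Then all the conditions (2) hold simultaneously with probability at least $1-\varepsilon$, taken over the RCNs and the selection. The plastic weights depend on neither $r$ nor the selection. The case $r=0$ is exact implementation.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, $0\le r_B<1/2$ and $\beta=1-2r_B$. The following numbers of RCNs suffice to tolerate rate $r_B$ with confidence $1-\varepsilon$, in a suitable representation.*

*(a) For every scheme, $M\le C\beta^{-2}k^4L^2\log(kL/\varepsilon)$.*

*(b) If each state is the target of at most $\Delta$ event-driven transitions, $M\le C\beta^{-2}k^4q^6\log(q/\varepsilon)$, where $q=k(\Delta+1)+1$.*

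*(c) For every scheme and every $o\in(0,1)$, all overlaps between distinct states can be kept in $[-o,o]$ with $M\le C_{k,o,\beta}\,\log m\,\log(m/\varepsilon)$.*

*With the other parameters fixed, (a) and (b) use $N=O(m)$ recurrent neurons if $r_B=0$, and $N=O(m^2\log m)$ otherwise. In (c), $N$ is polynomial in $m$.*

For example, part (b) gives a bound polynomial in $k$ whenever every event permutes the states.

### Random wiring can be factorially more expensive than design

The factorial in Theorem 3(a) cannot be removed by a better representation.

**Theorem 4.** *Suppose that $M\ge1$ and $1+16kM^2<k!/3^k$. There is a scheme with $k$ events such that, in every representation and for every $N$, the probability that $M$ RCNs permit an implementation is less than $1/2$.*

Let $M_{\rm des}(k)$ be the smallest number of designed neurons that suffices for all schemes with $k$ events. Let $M_{\rm ran}(k)$ be the corresponding number of RCNs, for success probability at least 1/2. Theorems 1, 3 and 4 give

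$$(1-o(1))\,k\le M_{\rm des}(k)\le2k,\qquad (k!)^{1/2-o(1)}\le M_{\rm ran}(k)\le(k!)^{2+o(1)}.$$

The gap arises because RCNs reliably distinguish two states only if their patterns are far apart. Moving states apart creates new exclusive-OR problems for the states that lead into them, which must then be moved apart in turn. With too few RCNs, the number of well-separated states grows without bound along this cascade.

### Keeping the attractors apart has a logarithmic cost

Call a set of patterns *$\rho$-separated* if all its pairwise distances are at least $\rho$.

**Theorem 5.** *Let $k\ge2$, $m\ge4$ and $0<\rho\le1/4$. Every scheme has an implementation with a $\rho$-separated representation and at most*

$$2k\left\lceil\frac{38\log m}{\log(1/\rho)}\right\rceil$$

*designed mixed neurons. Some scheme with $m$ states and $k$ events requires at least*

$$\frac{\log\lfloor\sqrt m\rfloor}{\log(30/\rho)}$$

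*mixed neurons in every $\rho$-separated representation.*

Separation is necessary if *every* pattern within distance $\rho$ of an attractor is to relax back to it. For the scheme in the lower bound, such a common radius is therefore at most $30\lfloor\sqrt m\rfloor^{-1/M}$. Thus a bounded number of mixed neurons is compatible with a constant rate of random errors, but in general not with a constant rate of adversarial errors.

A standard counting argument shows where linear growth comes from.

**Proposition 6.** *Suppose that one event exchanges the $m$ states in pairs, and that the patterns are independent and uniform on $\{\pm1\}^N$, with $N\ge m$. With probability tending to one as $m\to\infty$, every implementation needs at least $cm$ mixed neurons, even if they are designed.*

Low overlap alone does not force this cost, since the patterns of Theorem 3(c) are also nearly orthogonal.

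## DISCUSSION

### Other constructions with designed hidden units

The classical neural construction of an automaton uses one unit for each pair of a state and an input (Minsky, 1967). Later attractor models also assign units to individual transitions (Rutishauser and Douglas, 2009; Lu and Wu, 2024).

Other approaches split states (Goudreau et al., 1994), or insert intermediate attractors and let the input mask the network (Cotteret et al., 2024). Alon et al. (1991) and Horne and Hush (1993) minimize the total number of neurons, which grows as a power of $m$.

We keep one attractor per state and count only the neurons that mix states with events. It is this count that becomes independent of $m$. We do not improve the bounds on total size.

### Other analyses of randomly connected neurons

Barak et al. (2013) studied how RCNs raise the dimension of a representation. Becchetti et al. (2026) proved that $O(n/\theta)$ random sign neurons make $n$ inputs linearly independent, provided that their pairwise angles lie in $[\theta,\pi-\theta]$. Full rank permits every output assignment, but it requires at least $n$ neurons, and here $n=m(k+1)$. Theorem 3 goes below this barrier by choosing the patterns, which are both the inputs and the targets of the network.

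Exponential gaps between random and trained features are known for prescribed input distributions (Yehudai and Shamir, 2019). Theorem 4 concerns a different situation, because its gap survives every recoding of the states.

### Limits of the analysis

Our results concern the discrete conditions (2), and not continuous firing-rate dynamics. The lower bounds rely on transitions being completed in one update. If intermediate patterns are allowed, recurrent neurons can encode conjunctions themselves.

The schemes in Theorem 4 are enormous. The theorem rules out a universal equivalence between random and designed wiring, but does not describe laboratory tasks. We have not determined the exponent of $k!$ between 1/2 and 2, and we do not propose a rule for learning the representations.

## CONCLUSION

In this model, the need for mixed selectivity is bounded in terms of the number of events alone. Any unbounded growth with the number of states comes from constraints on their representation. For a fixed number $k\ge2$ of events, the worst-case number of designed neurons is bounded for free patterns, logarithmic for well-separated patterns, and at least linear for independent random patterns.

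## METHODS: CONSTRUCTION OF THE NETWORKS

### Ladders and guides

Fix a linear order on the states. A *rung* is a $\pm1$-valued nondecreasing function of the state. The *ladder*, or thermometer code, consists of the $m$ rungs that switch on at positions $1,\dots,m$. The first of these is always active.

A *guide* for the order is a function $u(\mu,e)$, with values in some set $\{0,\dots,F\}$, such that

$$\delta(\mu,e)<\delta(\mu,e')\ \Longrightarrow\ u(\mu,e)<u(\mu,e').$$

Every order has a guide with $F=k$. Indeed, list the events as $\pi_\mu(0),\dots,\pi_\mu(k)$ so that their destinations are nondecreasing, and set $u(\mu,\pi_\mu(a))=a$. We call this a *rank guide*.

**Lemma 7.** *(i) Suppose that $f$ is constant on each of $\ell$ intervals partitioning the states. Then $f$ is a linear combination of the rungs that switch on at the bottoms of these intervals, with coefficients bounded in absolute value by $\max|f|$. In particular, every function of the state is linear in the ladder.*

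*(ii) For each rung $s$ and guide $u$, there are half-integers $\theta_s(\mu)\in[-\frac12,F+\frac12]$ with*

$$s(\delta(\mu,e))=\operatorname{sgn}\big(u(\mu,e)-\theta_s(\mu)\big).\tag{3}$$

*Proof.* (i) Let the values be $f_1,\dots,f_\ell$. Use the coefficient $(f_1+f_\ell)/2$ for the first rung and $(f_a-f_{a-1})/2$ for rung $a\ge2$.

(ii) For fixed $\mu$, events with $s(\delta(\mu,e))=1$ have larger values of $u$ than all other events. Place $\theta_s(\mu)$ between the two groups. ∎

Once the representation contains a ladder, the recurrent synapses can supply $-\theta_s(\mu)$. Only the guides remain to be produced.

### Designed neurons: the upper bounds in Theorems 1 and 5

For $a=1,\dots,k$, introduce the two mixed neurons

$$\eta_a^\pm=\operatorname{sgn}\big(e-\pi_\mu(a)\pm\tfrac12\big).$$

They have the form (1) by Lemma 7(i). Half their difference is the indicator of $e=\pi_\mu(a)$, so

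$$u(\mu,e)=\sum_{a=1}^k a\,(\eta_a^+-\eta_a^-)/2.$$

With the ladder as the representation, (3) gives the upper bound in Theorem 1.

For Theorem 5, put $h=\lfloor1/(4\rho)\rfloor+1\ge2$ and $d=\lceil12.5\log m/\log h\rceil$. A Hamming ball of radius $d/3$ in $\{1,\dots,h\}^d$ contains at most

$$2^{0.92d}(h-1)^{d/3}\le h^{0.92d}$$

words. Since $h^{0.08d}\ge m$, a greedy choice assigns words to the states so that any two differ in at least $d/3$ digits.

For each digit, order the states by its value. Take $3m$ copies of each of the $h-1$ rungs that indicate a value of at least $2,\dots,h$. Add the ladder of the first order, which makes up at most a quarter of the neurons. All distances are then at least

$$\frac34\cdot\frac1{3(h-1)}\ge\rho.$$

The $d$ rank guides require $2kd$ mixed neurons. Finally, $h^3\ge4h>1/\rho$, so $d\le\lceil38\log m/\log(1/\rho)\rceil$. ∎

### An order that groups states by their ranking of the events

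**Lemma 8.** *Every scheme has an order and a rank guide for which $u(\mu,\cdot)$ is constant on each of at most $L$ intervals partitioning the states. With $2L$ intervals, any prescribed $\pm1$-valued function $y$ of the state can also be made a rung.*

*Proof.* We begin with a greedy coloring in the manner of Szekeres and Wilf (1968). Any nonempty set of $n$ states has at most $kn$ internal event-driven transitions, so one of its states receives at most $k$ of them. Put this state last and repeat on the others. We obtain a list in which each state receives at most $k$ transitions from earlier states.

Color the states along the list. When coloring $\alpha$, avoid the colors already given to:

- the successors of $\alpha$;
- the successors of earlier states that have a transition into $\alpha$.

At most $k+k^2$ colors are excluded, so $k^2+k+1$ colors suffice.

The coloring has the following property. *If two distinct successors of $\mu$ have the same color, both precede $\mu$ in the list.* Otherwise, let $\alpha$ be the later of the two. Then either $\mu=\alpha$, or $\mu$ is an earlier state with a transition into $\alpha$. In both cases the color of the other successor was excluded for $\alpha$.

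Now go along the list again and give each state the key

$$\big(y(\mu),\ \operatorname{color}(\mu),\ \pi_\mu,\ \text{position of }\mu\text{ in the list}\big).$$

Keys are compared lexicographically, using any fixed order on permutations. The permutation $\pi_\mu$ is chosen to sort the successors of $\mu$ by their keys.

This is well defined. Two distinct successors either differ in the first two entries, which decide the comparison, or both precede $\mu$ and already have complete keys.

Order the states by their keys. Then $y$ is a rung. States that share the first three entries form an interval with a common $\pi_\mu$. There are at most $2L$ such intervals, and at most $L$ if $y$ is constant. ∎

### Reading the guides from the RCNs

Suppose that we are given a ladder, $B$ guides $u_1,\dots,u_B$ with values in $\{0,\dots,F\}$, and a list of $P$ *features* $s_p(\mu)\in\{\pm1\}$. Assume that:

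1. every feature and every rung of the ladder is a rung of some order guided by one of the $u_b$;
2. $u_b(\mu,e)=\sum_p a_{b,e,p}\,s_p(\mu)$, with $\sum_p a_{b,e,p}^2\le A^2$ for all $b,e$.

States with identical features form a *class*. Let $T$ be the number of classes. Represent the states by $R_0$ copies of the ladder and $R\ge mR_0$ copies of each feature, so that $N=PR+mR_0\le2PR$.

**Lemma 9.** *With*

$$M=\left\lceil C\beta^{-2}(k+1)^2PA^2\log\frac{8BT(k+1)}{\varepsilon}\right\rceil$$

*RCNs, this representation tolerates rate $r_B$ with confidence $1-\varepsilon$. It is enough to take $R_0=1$ if $r_B=0$, and $R_0=\lceil C\beta^{-2}(F+1)^2m\log((m+P)/\varepsilon)\rceil$ otherwise. The ratio $R/(mR_0)$ need only exceed a fixed polynomial in $M,T,k,1/\varepsilon$.*

*Proof.* As in random-feature approximation (Rahimi and Recht, 2008), we write the desired current as an expectation over the random weights.

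Let $v_{b,e}\in\mathbb R^N$ have the entry $\sqrt N a_{b,e,p}/R$ on each copy of $s_p$, and zero on the ladders. Then

$$v_{b,e}\cdot\xi^\mu/\sqrt N=u_b(\mu,e),\qquad \|v_{b,e}\|^2\le2PA^2.$$

Let $G$ and $Z$ be independent standard Gaussians. Set $\phi(z)=1$ if $|z|$ is below the median of $|Z|$, and $\phi(z)=-1$ otherwise. Then $\mathbb E\phi(Z)=0$, and

$$\kappa=\mathbb E[G\,\phi(Z)\operatorname{sgn}(G+Z)]=\sqrt{2/\pi}\ \mathbb E[\phi(Z)\exp(-Z^2/2)]>0.$$

Define

$$w_{b,j}=\frac1\kappa\sum_{e'=0}^k\phi(z_{j,e'})\,g_j\cdot v_{b,e'},\qquad U_b(x,e)=\frac1M\sum_jw_{b,j}\,\eta_j(x,e).$$

For every fixed $x\in\{\pm1\}^N$,

$$\mathbb E\,U_b(x,e)=v_{b,e}\cdot x/\sqrt N.\tag{4}$$

Indeed, terms with $e'\ne e$ vanish because $\phi(z_{j,e'})$ is centered and independent of the other factors. In the remaining term, only the component of $g_j$ along the unit vector $x/\sqrt N$ contributes.

A recurrent neuron that represents a rung $s$ with guide $u_b$ receives $U_b$ from the RCNs. It also receives the linear expansion of $-\theta_s$ from Lemma 7(i), spread evenly over the $R_0$ ladders. We set $H=0$.

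Let $\sigma_i=-1$ on the flipped neurons and $\sigma_i=1$ elsewhere. Write $x_i^\mu=\sigma_i\xi_i^\mu$ and $\lambda=\mathbb E\sigma_i=1-2r\ge\beta$. By (3), the ideal current $\lambda(u_b-\theta_s)$ has the correct sign and magnitude at least $\beta/2$.

Choose one representative state in each class. We bound four possible failures.

*Sampling error.* Suppose that $U_b(x^\mu,e)$ differs from (4) by at least $\beta/6$, for some $b,e$ and representative $\mu$. Given the $z$'s, each $w_{b,j}$ is a centered Gaussian with variance at most $2(k+1)^2PA^2/\kappa^2$. Also $|\eta_j|=1$. Conditional on $\sigma$, Hoeffding's inequality for independent sub-Gaussian variables bounds the probability of this failure by

$$2BT(k+1)\exp\!\left(-\frac{c\beta^2M}{(k+1)^2PA^2}\right).$$

*Flips in the features.* Suppose that $v_{b,e}\cdot x^\mu/\sqrt N$ differs from $\lambda u_b(\mu,e)$ by at least $\beta/6$, for some $b,e$ and representative $\mu$. This quantity is a linear form in $\sigma$ whose squared coefficients sum to at most $A^2/R$. The probability is at most

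$$2BT(k+1)\exp\!\big(-\beta^2R/(72A^2)\big).$$

*Flips in the ladders.* Suppose that some ladder input differs from $-\lambda\theta_s(\mu)$ by at least $\beta/6$. This is impossible if $r_B=0$. Otherwise there are at most $m(m+P)$ pairs $(\mu,s)$. For each, the squared coefficients sum to at most $m(F+1)^2/R_0$. The probability is at most

$$2m(m+P)\exp\!\big(-\beta^2R_0/(72m(F+1)^2)\big).$$

*Variation within a class.* Suppose that an RCN responds differently to two perturbed states of one class. Let $S_t$ be the sum of $\sigma_ig_{j,i}$ over all copies of the first $t$ rungs of the ladder. Within a class, the input to this RCN varies by at most $4\max_t|S_t|/\sqrt N$.

Put $\omega=(mR_0/N)^{1/3}$. By Kolmogorov's maximal inequality, this variation reaches $\omega$ with probability at most $16mR_0/(N\omega^2)=16\omega$. The input at a representative is Gaussian with variance 2, so it lies in $[-\omega,\omega]$ with probability at most $\omega$. The probability of this failure is therefore at most

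$$M\,\big(16+T(k+1)\big)\,(mR_0/N)^{1/3}.\tag{5}$$

The stated parameters make each of the four probabilities at most $\varepsilon/4$. If no failure occurs, both $U_b$ and $u_b$ are constant on each class for each event. Every current is then within less than $\beta/2$ of its ideal value, and so has the correct sign. ∎

### Three choices of features: proof of Theorem 3

**(a)** Take the order, ladder and rank guide of Lemma 8. The features are the rungs at the bottoms of its intervals. Then $B=1$ and $P,T\le L$, while $A^2\le k^2L$ by Lemma 7(i). Apply Lemma 9.

**(b)** Each state is a successor of at most $\Delta+1$ states. It therefore appears in a common list of successors with at most $q-1$ others. Color the states greedily with $0,\dots,q-1$, so that distinct successors of any state have distinct colors.

The function $u(\mu,e)=\operatorname{color}(\delta(\mu,e))$ is a guide for *every* order in which color is nondecreasing. For each $e$, sort the states by the pair $(\operatorname{color}(\mu),u(\mu,e))$. Take as features the rungs at the bottoms of the resulting intervals, of which there are at most $q^2$. Use the ladder of any one of these orders.

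The features depend only on the vector $u(\mu,\cdot)$. Lemma 9 thus applies with $B=1$, $P\le(k+1)q^2$, $A^2\le q^4$ and $T\le q^{k+1}$.

**(c)** Let $B=\lceil16o^{-2}\log m\rceil$. By Hoeffding's inequality and a union bound, there are $\pm1$-valued functions $y_1,\dots,y_B$ with

$$\Big|\frac1B\sum_by_b(\mu)y_b(\nu)\Big|\le \frac o2\qquad(\mu\ne\nu).$$

Apply Lemma 8 to each $y_b$. List its interval rungs as features, repeating some to obtain exactly $2L$. Also list $y_b$ itself $\lceil8L/o\rceil$ times. Use the ladder of the first order.

Lemma 9 applies with $P=O(BL/o)$, $A^2\le2k^2L$ and $T\le m$. Take $R$ large enough that the ladders form at most a fraction $o/4$ of the neurons. The copies of the $y_b$ then form at least a fraction $1-o/2$, so every overlap between distinct states has absolute value at most $o$.

In all three cases the bounds on $N$ follow from those on $R_0$ and $R$. ∎

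### A single event: proof of Theorem 2

Choose one state from each cycle of $\delta(\cdot,1)$ of length at least two, and call these states *high*. Call the others *low*. The transitions among low states have no cycles except loops, so the low states can be ordered with none of these transitions going down. Put the high states above them.

The event never moves a low state down, and it moves every high state to a low one. A guide is therefore $u=e$ on low states and $u=1-e$ on high states. If there are no high states, $H$ supplies this guide directly.

Otherwise, use the ladder, $R$ copies of the always-active rung, and $3R$ copies of the rung that indicates the high states. Choose a low state $\mu$ and a high state $\nu$, with overlap $o$. For one RCN, define

$$\Gamma=\eta(\xi^\mu,1)-\eta(\xi^\mu,0)-\eta(\xi^\nu,1)+\eta(\xi^\nu,0).$$

A threshold neuron cannot compute exclusive-OR, so $\Gamma\in\{0,\pm2\}$. Centered jointly Gaussian variables with correlation $t$ have sign correlation $(2/\pi)\arcsin t$. Hence

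$$\Pr(\Gamma\ne0)=\frac{\mathbb E\Gamma^2}4=1-\frac2\pi\Big(\arcsin\frac12+\arcsin\frac{1+o}2-\arcsin\frac o2\Big).$$

As $R/m\to\infty$, the overlap tends to $-1/2$ and this probability tends to

$$\frac23-\frac4\pi\arcsin\frac14>0.344.$$

By (5), the probability that the RCN distinguishes two states within either class tends to zero. Both limits are uniform over schemes. For $R=Cm$, with probability at least 1/3, the RCN is constant on each class for each event and has $\Gamma\ne0$.

On this event, $u-2\eta/\Gamma$ has zero mixed difference on the $2\times2$ table of classes and events. It is therefore the sum of a function of the state and a function of the event. The ladder and $H$ supply these two terms, and (3) applies. ∎

## APPENDIX

### Conflicts between states

Two states $\mu,\nu$ *conflict* if there are a recurrent neuron $i$ and events $e,e'\ge1$ with

$$\xi_i^{\delta(\mu,e)}=\xi_i^{\delta(\nu,e')}=1,\qquad \xi_i^{\delta(\mu,e')}=\xi_i^{\delta(\nu,e)}=-1.$$

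In any implementation, some mixed neuron must distinguish $\mu$ from $\nu$ under $e$ or under $e'$. Otherwise $I_i(\cdot,e)-I_i(\cdot,e')$ would be equal at the two states, whereas (2) requires opposite signs. This is the exclusive-OR obstruction of Rigotti et al. (2010).

The *type* of a state is the table of responses of all mixed neurons to the events $1,\dots,k$. As the state varies, the sets of events that activate a given mixed neuron are nested. There are consequently at most $(k+1)^M$ types, and states of the same type do not conflict.

**Lower bound in Theorem 1.** Take $k$ target states, fixed by all events. For each bijection from the events $1,\dots,k$ to the targets, add a state with these transitions.

For two different bijections, some event leads to different targets. Choose a neuron that distinguishes these targets. The sets of events that activate this neuron from the two states are different and have equal size, so neither contains the other. The two states therefore conflict. Hence $(k+1)^M\ge k!$. ∎

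### Separated patterns generate many conflicts

Call a set of $k$-tuples $(x^1,\dots,x^k)$ of patterns *compatible* if, for each neuron $i$, the sets $\{e:x_i^e=1\}$ arising from its tuples are nested. The successor tuples of pairwise nonconflicting states form a compatible set.

**Lemma 10.** *Suppose that $k!>3^k$, and let $X$ be a $\rho$-separated set of $n\ge2$ patterns. Any cover of $X^k$ by compatible sets has at least $n^\gamma$ members, where*

$$\gamma=\frac{\log(k!/3^k)}{\log(1+k/\rho)}.$$

*Proof.* For nonempty $S\subseteq X$, let $v(S)$ be the fraction of neurons that are not constant on $S$. Put $\tau=\rho/k$ and fix

$$0<D<\frac{\log n}{\log(1+1/\tau)}.$$

Choose a nonempty $Y\subseteq X$ that maximizes $|Y|/(v(Y)+\tau)^D$. Singletons have value $\tau^{-D}$, while $X$ has value at least $n/(1+\tau)^D>\tau^{-D}$. So $Y$ is not a singleton, and $v:=v(Y)\ge\rho=k\tau$. By maximality,

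$$|S|\le|Y|\left(\frac{v(S)+\tau}{v+\tau}\right)^D\qquad\text{for all nonempty }S\subseteq Y.\tag{6}$$

Let $\mathcal C\subseteq Y^k$ be nonempty and compatible. For each neuron $i$, choose an order $<_i$ on the events in which all the sets $\{e:x_i^e=1\}$ are initial segments.

We bound $|\mathcal C|$ by the random-order entropy method of Radhakrishnan (1997). Draw a tuple uniformly from $\mathcal C$. Reveal its entries in an independent, uniformly random order $e_1,\dots,e_k$.

At step $t$, the value $x_i^{e_t}$ is forced to be $1$ if an already revealed event later in $<_i$ has value $1$. It is forced to be $-1$ if an already revealed event earlier in $<_i$ has value $-1$. Call neuron $i$ *open* if it is not forced and is not constant on $Y$. Let $f_t$ be the fraction of open neurons. Given the revealing order and the entries seen so far, the possible values of $x^{e_t}$ form a set $S\subseteq Y$ with $v(S)\le f_t$.

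Now condition on the whole tuple and on the set $\{e_1,\dots,e_t\}$. Neuron $i$ can be open only if, among these $t$ events in the order $<_i$, the event $e_t$ is the last with value $1$ or the first with value $-1$. Since $e_t$ is uniform among them, $\mathbb Ef_t\le2v/t$.

The chain rule for entropy, (6) and Jensen's inequality give

$$\log|\mathcal C|\le k\log|Y|+D\sum_{t=1}^k\log\frac{2v/t+\tau}{v+\tau}\le k\log|Y|+D\sum_{t=1}^k\log\frac3t,$$

where the last step uses $\tau\le v/t$. Thus a compatible set covers at most a fraction $(3^k/k!)^D$ of $Y^k$. Letting $D$ increase to its upper limit proves the lemma. ∎

### The cascade of conflicts: proof of Theorem 4

Set $\rho=1/(16M^2)$. The hypothesis says that $\gamma>1$ in Lemma 10. Choose $\ell\ge2$ with

$$2^{\gamma^{\ell-1}}>(k+1)^M.$$

The scheme has levels $0,\dots,\ell$. Level 0 consists of two states fixed by all events. Level $j+1$ has one state for each $k$-tuple of states of level $j$, and event $e$ takes this state to entry $e$ of its tuple.

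Suppose that some representation succeeds with probability at least 1/2. For two patterns at distance $t$ and a common event, the inputs to an RCN have correlation $1-t$. Its two responses differ with probability

$$\frac{\arccos(1-t)}\pi=\frac2\pi\arcsin\sqrt{t/2}\le\sqrt{t/2}.$$

Two conflicting states must be distinguished by one of $M$ RCNs under one of two specified events. Their distance therefore satisfies $1/2\le2M\sqrt{t/2}$, or $t\ge2\rho$.

Let $X_j$ be a maximal $\rho$-separated subset of the patterns of level $j$. Assign each state of that level to a member of $X_j$ at distance less than $\rho$. States assigned to the same member are at distance less than $2\rho$, so they do not conflict.

Level 1 contains a conflicting pair, obtained by exchanging the two level-0 states in the first two entries. So $|X_1|\ge2$.

For $j\ge1$, the assignment at level $j+1$ covers $X_j^k$ by $|X_{j+1}|$ compatible sets. Lemma 10 gives $|X_{j+1}|\ge|X_j|^\gamma$. By induction, $|X_{\ell-1}|\ge2^{\gamma^{\ell-2}}$.

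Finally, take any successful draw of the RCNs. The types at level $\ell$ cover $X_{\ell-1}^k$ by at most $(k+1)^M$ compatible sets. Lemma 10 gives $(k+1)^M\ge2^{\gamma^{\ell-1}}$, contradicting the choice of $\ell$. ∎

### The cost of separation: the lower bound in Theorem 5

Let $n=\lfloor\sqrt m\rfloor$ and choose a set $X$ of $n$ states. For each ordered pair $(\alpha,\alpha')\in X^2$, choose a different state that events 1 and 2 take to $\alpha$ and $\alpha'$. These states may belong to $X$. All other transitions are arbitrary.

Let $d\ge1$ be the largest number of neurons on which the patterns of $X$ display all $2^d$ sign vectors. This is their VC dimension. Haussler (1995) proved that a $\rho$-separated set of binary patterns of VC dimension $d$ has at most $\mathrm e(d+1)(2\mathrm e/\rho)^d$ members. Thus $n\le(30/\rho)^d$.

Restrict attention to these $d$ neurons. For each sign vector, there are states $\alpha,\alpha'\in X$ that display it and its opposite. At the state assigned to $(\alpha,\alpha')$, the vector of differences $I_i(\cdot,1)-I_i(\cdot,2)$ has exactly these signs. So the difference vectors meet every open orthant of $\mathbb R^d$.

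By (1), they all lie in an affine subspace of dimension at most $M$. A proper affine subspace lies in a hyperplane $a\cdot x=b$ with $a\ne0$ and $b\ge0$. It therefore misses an open orthant whose signs oppose the nonzero entries of $a$. Hence

$$M\ge d\ge\frac{\log n}{\log(30/\rho)}.\qquad∎$$

### Independent random patterns: proof of Proposition 6

We follow the sign-rank argument of Alon et al. (1985). Keep $m$ neurons and one state $\mu$ from each pair. By (1), the $m\times(m/2)$ matrix with entries $I_i(\xi^\mu,1)-I_i(\xi^\mu,0)$ has rank at most $M+1$.

Whenever neuron $i$ differs between the two states of a pair, (2) prescribes a strict sign for the corresponding entry. With probability tending to one, the number $p$ of such entries lies between $m^2/5$ and $m^2/2$. Given their positions, their prescribed signs are independent and uniform.

Factoring the matrix expresses its entries as quadratic polynomials in $n=3m(M+1)/2$ variables. By Warren (1968), $p\ge n$ quadratic polynomials in $n$ variables take at most $(8\mathrm ep/n)^n$ strict sign patterns. For $M=\lfloor cm\rfloor$, with $c$ small and $m$ large, this is at most $2^{m^2/10}$. The prescribed signs are then attainable with probability at most $2^{-m^2/10}$. ∎

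## REFERENCES

Alon, N., Dewdney, A. K., and Ott, T. J. (1991). Efficient simulation of finite automata by neural nets. *J. ACM* 38, 495–514.

Alon, N., Frankl, P., and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. *Proc. 26th FOCS*, 277–280.

Barak, O., Rigotti, M., and Fusi, S. (2013). The sparseness of mixed selectivity neurons controls the generalization–discrimination trade-off. *J. Neurosci.* 33, 3844–3856.

Becchetti, L., Russo, M., and Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

Cotteret, M., Greatorex, H., Ziegler, M., and Chicca, E. (2024). Vector symbolic finite state machines in attractor neural networks. *Neural Comput.* 36. arXiv:2212.01196.

Goudreau, M. W., Giles, C. L., Chakradhar, S. T., and Chen, D. (1994). First-order versus second-order single-layer recurrent neural networks. *IEEE Trans. Neural Netw.* 5, 511–513.

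Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 217–232.

Horne, B. G., and Hush, D. R. (1993). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Adv. Neural Inf. Process. Syst.* 6, 359–366.

Lu, Y., and Wu, S. (2024). Learning sequence attractors in recurrent networks with hidden neurons. arXiv:2404.02729.

Minsky, M. (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory A* 77, 161–164.

Rahimi, A., and Recht, B. (2008). Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. *Adv. Neural Inf. Process. Syst.* 21.

Rigotti, M., Barak, O., Warden, M. R., Wang, X.-J., Daw, N. D., Miller, E. K., and Fusi, S. (2013). The importance of mixed selectivity in complex cognitive tasks. *Nature* 497, 585–590.

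Rigotti, M., Ben Dayan Rubin, D., Wang, X.-J., and Fusi, S. (2010). Internal representation of task rules by recurrent dynamics: the importance of the diversity of neural responses. *Front. Comput. Neurosci.* 4, 24.

Rutishauser, U., and Douglas, R. J. (2009). State-dependent computation using coupled recurrent networks. *Neural Comput.* 21, 478–509.

Szekeres, G., and Wilf, H. S. (1968). An inequality for the chromatic number of a graph. *J. Combin. Theory* 4, 1–3.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

Yehudai, G., and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *Adv. Neural Inf. Process. Syst.* 32.
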